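\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\spnewtheorem{thm}{Theorem}{\bf}{\it}
\spnewtheorem{prop}[thm]{Proposition}{\bf}{\it}
\spnewtheorem{lem}[thm]{Lemma}{\bf}{\it}
\spnewtheorem{defn}[thm]{Definition}{\bf}{\rm}

\begin{document}

\title{A Tight Lower Bound for Cancellation-Free Frontends that Count Weighted X3SAT Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Tight Lower Bound for Cancellation-Free X3SAT Frontends}
\institute{}
\maketitle

\begin{abstract}
\noindent
In the problem \#X3SAT, one is given clauses of at most three literals and has to count the assignments that make exactly one literal true in every clause. The $O(1.1120^n)$ algorithm of Hoi, Jain and Stephan does this for arbitrary weights on the literals, using only additions and multiplications. Its frontend branches until no variable is heavy, that is, occurs three or more times. Its backend solves what is left. The frontend is the bottleneck.

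We determine, in terms of the number $h$ of heavy variables, how far a frontend can be improved if it must be correct for all weights and may not subtract, divide or use negative constants. We let it call the backend on formulas of unlimited size, and we charge only for the non-constant weights that it adds, multiplies or hands over. We construct formulas with $O(h^4)$ variables on which this cost is at least $2^h/6$. So trying all values of the heavy variables is optimal up to a polynomial factor. For every $\varepsilon>0$, we also construct formulas with $O_\varepsilon(h)$ variables and $S\geq 2^{(1-\varepsilon)h}$ solutions on which the least cost is $\Theta_\varepsilon(S)$. The lower bounds also hold for computing the maximum weight with $\max$ and $+$. With negative constants, one backend call of linear size suffices.
\end{abstract}

\section{Introduction}

\noindent
Let $\varphi$ be a list of clauses over $n$ variables. The Exact Satisfiability problem, XSAT, asks for an assignment under which every clause has exactly one true literal. Its restriction to clauses of at most three literals is X3SAT, and \#X3SAT asks for the number of such assignments. Dahll\"of, Jonsson and Beigel \cite{DJB04} solved \#X3SAT in time $O(1.1487^n)$, and Hoi, Jain and Stephan \cite{HJS20} lowered this to $O(1.1120^n)$.

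The latter algorithm keeps a weight for every literal in a cardinality vector, and it is correct whatever these weights are. It only adds and multiplies them, which is why it carries over to weight distributions and to solutions of maximum weight. It has two parts. The frontend simplifies and branches until every variable occurs at most twice. The backend handles the resulting read-twice formulas with the bisection theorem of Monien and Preis \cite{MP06}. In their conclusion, Hoi, Jain and Stephan name the frontend as the bottleneck and point to room for improving it.

If subtraction is allowed, much more is now possible. Building on the subexponential algorithms for 3SAT announced by OpenAI and by Anthropic in 2026, Gaspers \cite{Gas26} proves a theorem that evaluates the weighted count of a formula with $O(n)$ short clauses in $2^{o(n)}$ ring operations. It remains to understand what can be done without cancellation.

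Exponential lower bounds are known for monotone arithmetic circuits \cite{JS82,Sri19,CKR22} and for the traces of DPLL counters \cite{BLRS13,BCMS14}. They charge for the work of the backend as well, so they do not isolate the frontend. The difference matters, because read-twice formulas are perfect matching problems, and algorithms for deciding and optimising XSAT solve them in polynomial time \cite{PRS05,Por07}. Closest to our question is the work of Grochow \cite{Gro17}. He bounds the size of nonnegative projections of the permanent by means of extended formulations, and asks about circuits with oracle gates \cite[Open Question 5.6]{Gro17}. By his method, Mahajan and Saurabh \cite{MS18} obtain the bound $2^{\Omega(\sqrt n)}$ for a satisfiability polynomial. The method relies on the small linear description of the bipartite matching polytope, which general graphs lack \cite{Rot17}. It also counts every row of the matrix, so it does not apply when auxiliary variables are free.

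In this paper, we make the backend as strong as possible. It evaluates any read-twice formula, of any size, with any nonnegative weights. Calls may be nested and their results reused. We count only the non-constant weights that are added, multiplied or handed over, much as one counts only the variable entries in read-$k$ determinants \cite{HJ25}. Call a variable heavy if it occurs at least three times. A formula with $h$ heavy variables is solved at cost $O(n2^h)$ by trying all their values. For cancellation-free computations that are correct for all weights, we prove the following.
\begin{itemize}
\item There are explicit X3SAT formulas with $n=O(h^4)$ that need cost $2^h/6$.
\item For every $\varepsilon>0$, there are explicit X3SAT formulas with $n=O_\varepsilon(h)$ and $S\geq2^{(1-\varepsilon)h}$ solutions that need cost $S/6$. Listing the solutions achieves $O_\varepsilon(S)$ without any backend, so the backend saves at most a constant factor.
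\item Cost $2^{\Omega(n)}$ is needed even if no variable occurs more than three times. This is the case that produces the base $1.1120$ in \cite{HJS20}.
\end{itemize}
The base $2$ in terms of $h$ is therefore exact. In terms of $n$, our base is only slightly above $1$, and we do not claim that $1.1120$ is optimal.

The formulas encode error-correcting codes, as do the hard polynomials of \cite{Sri19,CKR22}, but we need codes that have large distance over the real numbers. The main step is Lemma~\ref{lem-call}: a graph with $L$ labelled edges, and any number of other edges, can spell only $O(L)$ codewords with its perfect matchings. The idea that a short piece of an alternating cycle is determined by its ends, and the use of laminar families of tight cuts alongside it, come from work on isolating matchings \cite{FGT16,ST17}. Our proof adds a descent through the laminar family which makes the bound independent of the size of the graph.

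\section{Preliminaries}

\noindent
This section fixes the model of computation and collects the facts on codes and matchings that we use.

\begin{defn}
A {\em solution} of an XSAT formula $\varphi$ is an assignment to the variables occurring in $\varphi$ that makes exactly one literal true in each clause. A variable is {\em heavy} if it has at least three occurrences, and $\varphi$ is {\em read-twice} if it has no heavy variable. For a vector $\vec c$ with one entry for each literal, let
$$
Z_\varphi(\vec c)=\sum_{s\text{ is a solution of }\varphi}\ \ \prod_{\ell\text{ is true in }s}\vec c(\ell).
$$
\end{defn}

\noindent
For example, $\varphi=(x\vee y)$ has $Z_\varphi=\vec c(x)\vec c(\bar y)+\vec c(\bar x)\vec c(y)$. In general, $Z_\varphi$ has one monomial of degree $n$ for each solution.

\begin{defn}\label{def-scheme}
A {\em scheme} is a finite sequence of {\em calls}. Its inputs are the indeterminates $\vec c(\ell)$. A call consists of a read-twice XSAT formula $\psi$ of any size and a weight for each literal of $\psi$. Each weight is a nonnegative real constant, an input, or the result of an earlier call. The result of the call is $Z_\psi$ evaluated at these weights. Its {\em cost} is the number of literals whose weight is not a constant. The cost of a scheme is the sum of the costs of its calls, and its output is the result of the last call.
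\end{defn}

\noindent
For example, $\psi=(x\vee\bar x)$ adds two values and $\psi=(x)\wedge(y)$ multiplies two values, each at cost $2$. Every result is a polynomial with nonnegative coefficients.

The algorithm of \cite{HJS20} chooses its rules without looking at $\vec c$. Linking, contracting, splitting into components and branching all update $\vec c$ by sums and products. A run on $\varphi$ is therefore a scheme with output $Z_\varphi$, whose cost is at most a polynomial times the number of recursive calls. Its backend, Lines 17 and 18, can be replaced by a single call. Other branching heuristics, further rules that add and multiply, and caching all stay within Definition~\ref{def-scheme}.

An algorithm may even inspect the weights, provided that it has finitely many possible runs on $\varphi$, each of which is a scheme, and that it is correct for all $\vec c\in\mathbb N^{2n}$. Finitely many nonzero polynomials cannot have zero sets that cover $\mathbb N^{2n}$, so one of these schemes has output $Z_\varphi$.

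\begin{defn}\label{def-code}
A {\em code} of length $k\geq6$ consists of a real vector space $K$, a nonempty finite set $C\subseteq K$ and linear maps $\sigma_1,\ldots,\sigma_k$ from $K$ to real vector spaces. We require that every nonzero $u\in K$ has $\sigma_i(u)=0$ for at most $k/6$ positions $i$. A {\em letter} is a pair $(i,\sigma_i(u))$ with $u\in C$. The {\em word} of $u\in C$ is the set $\{(i,\sigma_i(u)):1\leq i\leq k\}$.
\end{defn}

\noindent
For example, one can evaluate real polynomials of degree at most $k/6$ at $k$ points. In every code, the words of two different members of $C$ share at most $k/6$ letters. So there are $|C|$ words, and {\em any set of more than $k/6$ letters lies in at most one of them}. We use this fact repeatedly.

Graphs may have parallel edges but no loops. For a vertex set $U$, let $\delta(U)$ be the set of edges with exactly one end in $U$. We write $\chi_M$ for the indicator vector of an edge set $M$, and $z(\delta(U))$ for $\sum_{e\in\delta(U)}z_e$.

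\begin{defn}
A {\em face} of a graph is a nonempty set $F$ consisting of all its perfect matchings of maximum weight, for some real edge weights. A vertex set $U$ of odd size is {\em tight} if every $M\in F$ has exactly one edge in $\delta(U)$. A family of sets is {\em laminar} if any two members are disjoint or nested.
\end{defn}

\noindent
For example, every single vertex forms a tight set. If we delete some edges and a member of $F$ survives, then the surviving members form a face of the smaller graph. The next theorem follows from Edmonds' description of the perfect matching polytope by uncrossing.

\begin{thm}[see \cite{Edm65,ELP82} and {\cite[Section 2]{ST17}}]\label{thm-edmonds}
Let $F$ be a face of a graph $(V,E)$ in which every edge belongs to a member of $F$. Let $\mathcal T$ be a maximal laminar family of tight sets. If $z\in\mathbb R^E$ satisfies $z(\delta(U))=0$ for all $U\in\mathcal T$, then $z$ is a real linear combination of vectors $\chi_M-\chi_{M'}$ with $M,M'\in F$.
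\end{thm}

\noindent
Given a vertex $r$, we may replace each member of $\mathcal T$ that contains $r$ by its complement. This keeps the family laminar and does not change the cuts. Ordered by inclusion, $\mathcal T$ is then a tree with root $V\setminus\{r\}$, whose leaves are the single vertices other than $r$. The children of an inner node $U$ partition $U$.

\section{The Formulas}

\noindent
We say that $\varphi$ {\em encodes} a code if each letter is represented by its own literal of $\varphi$, and the sets of letters made true by solutions of $\varphi$ are exactly the words. We obtain such formulas from branching programs.

A branching program is an acyclic directed graph with a start node that has no incoming arc. Some of the other nodes are sinks, which have no outgoing arc and carry pairwise different symbols. Each remaining node tests a bit and has at most one outgoing arc for each value. An assignment is accepted if its path from the start node reaches a sink.

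\begin{lem}\label{lem-program}
Suppose that the members of $C$ are named by different assignments to $h$ bits. Let $P_1,\ldots,P_k$ be branching programs such that an assignment is accepted by all of them iff it names some $u\in C$, in which case $P_i$ ends in the sink with symbol $\sigma_i(u)$. Suppose that each bit is tested on at least two arcs. Then some X3SAT formula encodes the code, has exactly $|C|$ solutions and $h$ heavy variables, and has size linear in the total size of the programs.
\end{lem}

\begin{proof}
The bits are variables of the formula. For an arc $e$ that is taken when the literal $\ell$ is true, introduce variables $f_e,f'_e,g_e$ and the clauses
$$
(f_e\vee g_e\vee\bar\ell),\qquad(f'_e\vee g_e\vee\bar\ell).
$$
They say that $f_e=f'_e\leq\ell$, and they determine $g_e$. For each node $a$ other than a start node, introduce a variable $y_a$ and the clause $(\bar y_a\vee\bigvee_{e\text{ enters }a}f'_e)$. If $a$ is not a sink, also add $(\bar y_a\vee\bigvee_{e\text{ leaves }a}f_e)$. For a start node $a$, add $(\bigvee_{e\text{ leaves }a}f_e)$.

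Fix the bits and go through the nodes in topological order. The clauses force $y_a$ and $f_e$ to be $1$ exactly on the path of the computation, and they fail if this path stops before a sink. So the assignment extends to a solution iff all programs accept it, and then it extends uniquely. The variables $y_a$ of the sinks represent the letters.

Finally, repeatedly replace a clause $(\ell_1\vee\ell_2\vee\gamma)$ of more than three literals by $(\ell_1\vee\ell_2\vee t)$ and $(\bar t\vee\gamma)$, with a new variable $t$. Each solution extends uniquely. Each bit occurs at least four times, and every other variable at most twice. \qed
\end{proof}

\noindent
Our first code lifts a Reed--Solomon code to the integers.

\begin{lem}\label{lem-rs}
For every $h\geq1$, there is an X3SAT formula with $h$ heavy variables and $O(h^4)$ variables in total that encodes a code with $2^h$ words.
\end{lem}

\begin{proof}
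Let $k=6h$ and choose a prime $p$ with $k<p\leq2k$. Put $K=\mathbb R^h$, $C=\{0,1\}^h$ and
$$
\sigma_i(u)=\sum_{j=1}^h(i^{j-1}\bmod p)\,u_j ,
$$
where the sum is taken over the reals. The determinant of any $h$ of these forms is congruent modulo $p$ to a nonzero Vandermonde determinant. So a nonzero $u$ is a zero of fewer than $h=k/6$ forms. The program $P_i$ reads the bits in order and remembers the partial sum, which lies between $0$ and $ph$. It has size $O(h^3)$. Now apply Lemma~\ref{lem-program}. \qed
\end{proof}

\noindent
For formulas of linear size, we use a real version of the expander codes of Sipser and Spielman \cite{SS96}, with the distance amplification of Alon et al.\ \cite{ABNNR92}.

\begin{lem}\label{lem-expander}
For every $\varepsilon\in(0,1)$ and infinitely many $h$, there is an X3SAT formula with $h$ heavy variables and size $O_\varepsilon(h)$ that has $S\geq2^{(1-\varepsilon)h}$ solutions and encodes a code with $S$ words.
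\end{lem}

\begin{proof}
Choose a prime $p\equiv1\pmod4$ so large that $D=p+1$ and $t=\lceil2\sqrt D\rceil+24$ satisfy $4t/D\leq\varepsilon/2$. Choose an integer $b\geq2/\varepsilon$ with $Q=2^{b-1}\geq D^t$. For infinitely many $k$, there is an explicit simple $D$-regular graph on $\{1,\ldots,k\}$ in which all eigenvalues but one have absolute value at most $2\sqrt D$ \cite{LPS88}. Let $E$ be its edge set. By the expander mixing lemma \cite{AC88}, the number $e(A,B)$ of adjacent pairs in $A\times B$ satisfies
\begin{equation}\label{eq-mix}
\bigl|\,e(A,B)-D|A||B|/k\,\bigr|\leq2\sqrt{D|A||B|}.
\end{equation}
At each vertex, list the incident edges as $e_1,\ldots,e_D$ and impose the equations
$$
\sum_{j=1}^Dj^q\,u_{e_j}=0\qquad(q=0,\ldots,t-1).
$$
Let $K\subseteq\mathbb R^E$ be the solution space and let $C=K\cap\{-Q,\ldots,Q-1\}^E$. Let $\sigma_i(u)$ be the restriction of $u$ to the edges that are incident with a neighbour of $i$.

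\medskip\noindent\textbf{Distance.}
Let $u\in K$ be nonzero, and let $A$ be the set of ends of edges with $u_e\neq0$. Any $t$ columns of the equations at a vertex are independent, so each vertex of $A$ meets more than $t$ such edges. Hence $e(A,A)\geq t|A|$, and (\ref{eq-mix}) gives $|A|\geq24k/D$. Let $B$ be the set of vertices with no neighbour in $A$. Then $e(A,B)=0$, and (\ref{eq-mix}) gives $|A||B|\leq4k^2/D$. So $|B|\leq k/6$, and $\sigma_i(u)\neq0$ for all $i\notin B$.

\medskip\noindent\textbf{Number of words.}
Name the members of $C$ by $b$ bits per edge, so that $h=bkD/2$. On the $Q^{kD/2}$ vectors in $\{0,\ldots,Q-1\}^E$, each of the $tk$ left-hand sides takes at most $D^tQ\leq Q^2$ values. Hence at least $Q^{k(D/2-2t)}$ of these vectors agree in all left-hand sides. Subtracting one of them from each gives as many members of $C$. Therefore
$$
\log_2|C|\geq h(1-1/b)(1-4t/D)\geq(1-\varepsilon)h.
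$$

\noindent\textbf{Programs.}
Let $P_i$ be the decision tree that reads the at most $bD^2$ bits of $\sigma_i(u)$. These include the bits of the edges at $i$. Delete the leaves that violate an equation at $i$. Each program has size $O_\varepsilon(1)$, and Lemma~\ref{lem-program} applies. \qed
\end{proof}

\section{Analysis of the Cost of a Scheme}

\noindent
We first turn calls into graphs. We then bound the number of words that one call can produce, and sum this bound over the scheme. Throughout Sections~\ref{sec-call} and~\ref{sec-scheme}, a code of length $k$ is fixed.

\subsection{Calls as graphs}

\begin{lem}\label{lem-graph}
For each call of cost $L$, there is a graph whose edges carry constants or weights of the call, with the following properties. At most $L$ edges carry a non-constant weight. The sum, over all perfect matchings, of the product of the edge weights has the same monomials as the result of the call.
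\end{lem}

\begin{proof}
Let $\psi$ be the formula of the call. Add a second copy of $\psi$ that shares with it just the variables occurring once, and give the new literals weight $1$. A solution of the doubled formula restricts to a solution of $\psi$, and every solution of $\psi$ extends. So the set of monomials is unchanged, and now every variable occurs exactly twice.

Take a vertex for each clause. If a variable occurs as the same literal $\ell$ in both places, join its two clauses by a path with two new inner vertices. Its edges carry the weight of $\ell$, the weight of $\bar\ell$, and $1$, in this order. If it occurs once as $\ell$ and once as $\bar\ell$, use a path with one new inner vertex. Each of its two edges carries the weight of the literal in the clause at its end. The two clauses may coincide in either case. Perfect matchings correspond to solutions, with the same products of weights. \qed
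\end{proof}

\subsection{The words of one call}\label{sec-call}

\begin{lem}\label{lem-call}
Let $F$ be a face of a graph $(V,E)$, and let each edge $e$ have a set $\lambda(e)$ of letters. Suppose that, for every $M\in F$, the sets $\lambda(e)$ with $e\in M$ are pairwise disjoint and their union is a word. If at most $L$ edges have $\lambda(e)\neq\emptyset$, then at most $1+18L/5$ different words arise in this way.
\end{lem}

\begin{proof}
Delete the edges that belong to no member of $F$. Call $e$ {\em labelled} if $\lambda(e)\neq\emptyset$. Let $T\geq2$ be the number of words that arise. Fix $M_0\in F$, with word $w_0$ belonging to $u_0\in C$. Call a letter {\em new} if it is not in $w_0$. Every other word has at least $5k/6$ new letters.

\medskip\noindent\textbf{Reduction to one cycle.}
By averaging, some letter of $w_0$ is missing from at least $5(T-1)/6$ of the other words that arise. From now on we consider only those words, and we show that there are at most $3L$ of them. This proves the lemma. Let $e_0\in M_0$ be the edge with the missing letter, and let $r$ be an end of $e_0$.

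Let $M\in F$ have a considered word $w$. Then $e_0\notin M$. Let $\Gamma_w$ be the cycle of $M\triangle M_0$ through $e_0$, and put $M_w=M_0\triangle\Gamma_w$. The perfect matchings $M_w$ and $M\triangle\Gamma_w$ have the same total weight as $M_0$ and $M$, so $M_w\in F$. At the position of the missing letter, $M_w$ takes its letter from an edge of $M$. Thus its word is not $w_0$ and has at least $5k/6$ new letters. All of these lie on edges of $M$, so the word of $M_w$ is $w$.

Give each labelled edge an {\em owner}, which is one of its ends and is not $r$. For $X\subseteq V$, let $N_w(X)$ be the set of new letters on those edges of $M_w$ whose owner lies in $X$. Disjoint vertex sets give disjoint sets of letters, and $N_w(X)=\emptyset$ if $\Gamma_w$ does not meet $X$.

\medskip\noindent\textbf{The sequence of a tight set.}
Let $\mathcal T$ be the tree of tight sets with root $V\setminus\{r\}$ given by Theorem~\ref{thm-edmonds}. Suppose that $\Gamma_w$ meets $U\in\mathcal T$. The cycle also passes through $r\notin U$, and each of $M_0,M_w$ has just one edge in $\delta(U)$. So the cycle crosses $\delta(U)$ exactly twice, once by each matching. The same holds for each child of $U$ that it meets.

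If $U$ is an inner node, enter it along the edge of $M_0$ and follow the cycle. We pass through distinct children
$$
B_0,\ A_1,\ B_1,\ \ldots,\ A_l,\ B_l\qquad(l\geq0),
$$
where $M_w$ joins $B_{j-1}$ to $A_j$, and $M_0$ joins $A_j$ to $B_j$. We call this the {\em sequence} of $w$ at $U$. The child $B_0$ does not depend on $w$. For $j\geq1$, the child $B_j$ determines $A_j$ through $M_0$. Put $X_0=\emptyset$, and for $j\geq1$ let $X_j$ be the union of the sequence up to and including $A_j$.

\medskip\noindent\textbf{Short initial parts are determined by their ends.}
We claim that if $j\geq1$ and $|N_w(X_j)|\leq k/3$, then $N_w(X_j)$ depends only on the set $A_j$, and not on $w$.

To a letter $(i,a)$, assign the vector with $k$ blocks whose $i$-th block is $a-\sigma_i(u_0)$ and whose other blocks are zero. This vector is nonzero exactly for new letters. Let $\pi(e)$ be the sum of the vectors of the letters in $\lambda(e)$, and let $\pi(z)=\sum_ez_e\pi(e)$. If $M\in F$ has the word of $u$, then $\pi(\chi_M)=(\sigma_i(u-u_0))_{i\leq k}$. Theorem~\ref{thm-edmonds} and Definition~\ref{def-code} therefore give:
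\begin{quote}
$(*)$ If $z(\delta(U'))=0$ for all $U'\in\mathcal T$, then $\pi(z)$ is zero or has at least $5k/6$ nonzero blocks.
\end{quote}

The matching $M_w$ matches $X_j$ perfectly within itself, and $M_0$ does the same for $Y_j=X_j\setminus(B_0\cup A_j)$. Let $z_w$ be the indicator vector of the edges of $M_w$ inside $X_j$, minus that of the edges of $M_0$ inside $Y_j$. We compute $z_w(\delta(U'))$ for $U'\in\mathcal T$. If $U'$ contains $U$ or is disjoint from $U$, the value is $0$, because all these edges lie inside $U$. Otherwise $U'$ lies in a child of $U$. Since $U'$ is tight, the value is then $1$ if $U'\subseteq B_0\cup A_j$ and $0$ if not. So all the values depend only on $A_j$.

The edges of $M_0$ have no new letters, so $\pi(z_w)$ is the sum of the vectors of the letters in $N_w(X_j)$. These letters have different positions, so $\pi(z_w)$ determines them. Now let $w'$ be a second word with an initial part that ends in the same set $A_j$, in the role of an $A$, and has at most $k/3$ new letters. Then $(*)$ applies to $z_w-z_{w'}$. Its image has at most $2k/3<5k/6$ nonzero blocks, and hence is zero. This proves the claim.

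The claim lets us define two sets of letters for each non-root node $H\in\mathcal T$. Let $\alpha(H)=N_w(X_j)$ if, for some $w$, we have $H=A_j$ in the sequence at the parent of $H$ and $|N_w(X_j)|\leq k/3$. Let $\beta(H)=N_w(X_j)$ if the same holds with $H=B_j$, where $j\geq0$. If there is no such $w$, the set in question is empty. Neither set depends on the choice of $w$.

\medskip\noindent\textbf{Tags.}
Call a node of $\mathcal T$ {\em active} if it contains an owner. If $H$ is the only active child of its parent, then $\beta(H)=\emptyset$. We define two kinds of {\em tags}. Each tag $\theta$ has a {\em home} in $\mathcal T$ and a set $R(\theta)$ of letters.
\begin{enumerate}
\item Each labelled edge $e$ is a tag. Its home is the leaf of its owner, and $R(e)$ consists of the new letters in $\lambda(e)$.
\item Each active node $H$ with an active sibling is a tag. Its home is its parent, and $R(H)=\alpha(H)$.
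\end{enumerate}
The active nodes form a tree with at most $L$ leaves, in which at most $2L$ nodes have a sibling. So there are at most $3L$ tags. For a tag $\theta$, let $H_0,H_1,\ldots$ be the path from its home to the root, and put
$$
R_q(\theta)=R(\theta)\cup\beta(H_0)\cup\cdots\cup\beta(H_{q-1}).
$$
These sets do not depend on any word, and they are nested as $q$ grows.

\medskip\noindent\textbf{Descent.}
A {\em piece} of $w$ at a leaf $U$ is the set $N_w(U)$. A piece of $w$ at an inner node $U$ is a set $N_w(X)$ of size at most $k/3$, where $X$ is the union of an initial part of the sequence of $w$ at $U$. We show by induction on $|U|$ that every nonempty piece $P$ at $U$ equals $R_q(\theta)$ for some tag $\theta$ with $H_q=U$.

At a leaf, take for $\theta$ the edge of $M_w$ at this vertex, and $q=0$. At an inner node, let $H$ be the last child in the initial part with $N_w(H)\neq\emptyset$. Then $N_w(H)$ is a piece at $H$. There are three cases.

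Case 1: $H$ is the only active child of $U$. Then $P=N_w(H)=N_w(H)\cup\beta(H)$.

Case 2: $H$ has an active sibling and $H=B_j$. Then $P=N_w(H)\cup N_w(X_j)=N_w(H)\cup\beta(H)$.

Case 3: $H$ has an active sibling and $H=A_j$. Then $P=N_w(X_j)=\alpha(H)$.

In Cases 1 and 2, the induction hypothesis gives $N_w(H)=R_q(\theta)$ with $H_q=H$, and so $P=R_{q+1}(\theta)$. In Case 3, the node $H$ is a tag with home $U$, and $P=R_0(H)$.

\medskip\noindent\textbf{Counting the words.}
For a considered word $w$, choose a minimal $U\in\mathcal T$ with $|N_w(U)|>k/6$. It exists because the root has this property. If $U$ is a leaf, then $N_w(U)$ is a piece. Otherwise each child contributes at most $k/6$ letters, so the shortest initial part with more than $k/6$ new letters has at most $k/3$ and gives a piece. In both cases, $w$ contains a set $R_q(\theta)$ of more than $k/6$ letters. If two words obtain the same tag $\theta$, then both contain the smaller of their two sets, so they are equal. Hence at most $3L$ words are considered. \qed
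\end{proof}

\subsection{The whole scheme}\label{sec-scheme}

\noindent
A {\em top monomial} of a nonzero polynomial is a monomial of largest total degree. The next lemma is stated for top monomials because Section~\ref{sec-weighted} needs this form.

\begin{lem}\label{lem-scheme}
Let $\varphi$ encode a code with $S$ words. If the top monomials of the output of a scheme are exactly the monomials of $Z_\varphi$, then the scheme has cost at least $S/6$.
\end{lem}

\begin{proof}
A {\em value} is a constant, an input or the result of a call. For a call with nonzero result $g$, take the graph of Lemma~\ref{lem-graph} and delete the edges that carry zero. Let $F_g$ be the face of perfect matchings that maximise the sum of the degrees of the values on their edges. Nothing cancels. So the top monomials of $g$ are exactly the products formed by choosing $M\in F_g$ and, for each edge of $M$, a top monomial of its value.

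Call the output {\em useful}. If $g$ is a useful result, call the values on the edges of members of $F_g$ useful too. By induction from the output, each useful value $g$ has a monomial $m_g$ whose product with any top monomial of $g$ is a monomial of $Z_\varphi$.

Now erase from all monomials the indeterminates of literals that do not represent letters. Then $m_g$ and the top monomials of $g$ become sets of letters, and each of the latter forms a word as a disjoint union with $m_g$. Call $g$ {\em small} if $|m_g|>k/6$, and {\em large} otherwise. For small $g$, all these words coincide. So its top monomials all give the same set of letters, which has size less than $5k/6$. Useful constants and inputs are small, and the output is large.

Let $w$ be a word. It comes from a top monomial of the output. Write this monomial as a product over a matching, as above. If one of the factors belongs to a large value, pass to that value and that factor, and repeat. We stop at a large result $g$ and a matching $M\in F_g$ all of whose edges carry small values. Their sets of letters together form a subset of $w$ of size at least $5k/6$. Its union with $m_g$ is a word, which must therefore be $w$. Assign $w$ to this call. At least two edges of $M$ have letters, so the cost $L$ of the call is at least $2$.

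Consider a call to which some word is assigned. Keep only the edges that belong to members of $F_g$ and carry small values, and let $\lambda(e)$ be the set of letters of the value on $e$. Add one separate edge with the set $m_g$. The surviving members of $F_g$, together with this edge, satisfy the hypothesis of Lemma~\ref{lem-call}, with at most $L+1$ labelled edges. They produce all the words assigned to the call. Hence the number of these words is at most $1+18(L+1)/5$, which is at most $6L$ for $L\geq2$. Summing over the calls proves the lemma. \qed
\end{proof}

\noindent
We can now state the main result. Let $\mathrm{cost}(\varphi)$ be the least cost of a scheme with output $Z_\varphi$.

\begin{thm}\label{thm-main}
\begin{enumerate}
\item Every X3SAT formula $\varphi$ with $n$ variables, of which $h$ are heavy, has $\mathrm{cost}(\varphi)\leq(2n+2)2^h$.
\item For every $h\geq1$, there is an X3SAT formula $\varphi$ with $h$ heavy variables and $n=O(h^4)$ such that $\mathrm{cost}(\varphi)\geq2^h/6$.
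\item For every $\varepsilon\in(0,1)$ and infinitely many $h$, there is an X3SAT formula $\varphi$ with $h$ heavy variables, $n=O_\varepsilon(h)$ and $S\geq2^{(1-\varepsilon)h}$ solutions such that $S/6\leq\mathrm{cost}(\varphi)\leq O_\varepsilon(S)$.
\item There is an infinite family of X3SAT formulas $\varphi$ in which no variable occurs more than three times and $\mathrm{cost}(\varphi)=2^{\Omega(n)}$.
\end{enumerate}
\end{thm}

\begin{proof}
For Item 1, make one call for each assignment to the heavy variables. Replace each occurrence of a heavy variable by a new variable, and force its value by the constant weights $0$ and $1$. Multiply by the weights of the $h$ true heavy literals by means of new one-literal clauses. Each call costs at most $2n$, and each addition of two results costs $2$.

The lower bounds in Items 2 and 3 follow from Lemmas~\ref{lem-rs}, \ref{lem-expander} and~\ref{lem-scheme}. For the upper bound in Item 3, split the variables into $O_\varepsilon(1)$ blocks of size at most $\log_2S$. For each block, compute the products of weights for all its assignments, using at most $2S$ multiplications. Each solution then needs $O_\varepsilon(1)$ multiplications and one addition.

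For Item 4, take the formulas of Lemma~\ref{lem-expander} with $\varepsilon=1/2$. Replace the occurrences of each heavy variable by different variables $x_1,\ldots,x_t$, and add the clauses $(x_j\vee\bar x_{j+1})$ for $j<t$. These force the copies to be equal. The new formula encodes the same code and still has size $O(h)$, so Lemma~\ref{lem-scheme} applies. \qed
\end{proof}

\noindent
In particular, a cancellation-free frontend with polynomial cost per recursive call makes $2^h/\mathrm{poly}(h)$ recursive calls on the formulas of Item 2, whichever rules and whichever read-twice backend it uses.

\subsection{Negative constants}

\noindent
The restriction on the constants cannot be dropped. The following is a version of the gadget technique of Valiant \cite{Val79} and of Ben-Dor and Halevi \cite{BH93}.

\begin{prop}
If negative constants are allowed, then for every X3SAT formula $\varphi$, the polynomial $Z_\varphi$ is the result of one call of cost $2n$ on a read-twice formula of size $O(|\varphi|)$.
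\end{prop}

\begin{proof}
Consider the following six clauses, where $i=1,2,3$, $\{i,j,l\}=\{1,2,3\}$, $a_{ij}=a_{ji}$ and $b_{ij}=b_{ji}$:
$$
(p_i\vee q_i\vee a_{ij}\vee a_{il}),\qquad(q_i\vee s_i\vee b_{ij}\vee b_{il}).
$$
Give the positive literals $a_{ij}$ weight $1/2$, the positive literals $b_{ij}$ weight $-1$, and all other literals weight $1$. If $0,1,2,3$ of the $q_i$ are false, the three clauses of the second kind contribute $1,1,0,-2$, respectively. Hence, if $0,1,2,3$ of the terminals $p_i$ are true, the whole gadget contributes
$$
1+3\cdot\tfrac12\cdot0=1,\qquad1+\tfrac12\cdot(-2)=0,\qquad0,\qquad-2,
$$
respectively. So it forces its three terminals to be equal.

Replace a heavy variable $x$ with $t$ occurrences by $t$ copies. Make these the terminals of a chain of $t-2$ gadgets, in which consecutive gadgets share one further terminal. Give the first copy the weights $\vec c(x)$ and $\vec c(\bar x)$. Give the positive literal of the second copy the weight $(-2)^{2-t}$, and the remaining terminal literals weight $1$. The resulting formula is read-twice and has the value $Z_\varphi$. \qed
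\end{proof}

\section{Variable-Weighted Counting}\label{sec-weighted}

\noindent
Hoi, Jain and Stephan \cite[Section 5]{HJS20} apply their algorithm to two further tasks, in which each literal $\ell$ has a weight $\vec d(\ell)\in\mathbb N$ and the weight of a solution is the sum over its true literals. The first is to count the solutions of each weight, by substituting $\vec c(\ell)=\xi^{\vec d(\ell)}$ for an indeterminate $\xi$. The second is to count the solutions of maximum weight, which includes finding that weight.

For the maximum weight, we read a scheme with $\max$ in place of $+$ and with $+$ in place of $\times$, and we allow constants from $\mathbb R\cup\{-\infty\}$. A call then finds the maximum weight of a solution of a read-twice formula. This is a weighted matching problem, so here the backend really does run in polynomial time in the size of its formula. Our bounds apply to both tasks. The passage to top monomials for the second one goes back to Jerrum and Snir \cite{JS82}.

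\begin{thm}
The lower bounds of Theorem~\ref{thm-main} also hold for
\begin{enumerate}
\item every scheme that returns $Z_\varphi(\xi^{\vec d})$ on input $\xi^{\vec d}$ for all $\vec d\in\{0,1\}^{2n}$, and
\item every scheme over $\max$ and $+$ that returns the maximum weight of a solution of $\varphi$ for all $\vec d\in\mathbb N^{2n}$.
\end{enumerate}
\end{thm}

\begin{proof}
For Item 1, let $f$ be the output polynomial. Its coefficients are nonnegative, so choosing $\vec d$ to be a unit vector shows that $f$ has degree at most $1$ in each indeterminate. Putting $\xi=2$ shows that $f$ agrees with $Z_\varphi$ on $\{1,2\}^{2n}$. Hence $f=Z_\varphi$.

For Item 2, replace the constant $-\infty$ by $0$ and all other constants by $1$. This gives an ordinary scheme of the same cost, with some output $f$. Identify monomials with their exponent vectors, and solutions with the indicator vectors of their true literals. The given scheme returns $\max_m(m\cdot\vec d+b_m)$, where $m$ runs over the monomials of $f$ and the $b_m$ are real numbers. Replace $\vec d$ by $t\vec d$ and let $t\to\infty$. We obtain
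$$
\max_m\ m\cdot\vec d=\max_s\ s\cdot\vec d\qquad\text{for all }\vec d\in\mathbb N^{2n},
$$
where $s$ runs over the solutions. Unit vectors show that every $m$ has entries in $\{0,1\}$, and the all-ones vector shows that $f$ has degree $n$. If $m$ has degree $n$, then $\vec d=m$ gives a solution $s$ with $s\cdot m=n$, so $m=s$. Conversely, for a solution $s$, the choice $\vec d=s$ gives a monomial $m$ with $m\cdot s=n$, so again $m=s$. Thus the top monomials of $f$ are the monomials of $Z_\varphi$.

In both cases, Lemma~\ref{lem-scheme} applies. \qed
\end{proof}

\section{Conclusions}

\noindent
We have bounded what can be gained by redesigning the frontend of a weighted \#X3SAT algorithm while keeping it free of cancellation. Measured in the number of heavy variables, its worst-case base is exactly $2$. This holds even if the backend takes no time and accepts formulas of any size. On suitable formulas of linear size, such a frontend is no better than a list of all solutions, up to a constant factor. Negative constants remove the obstacle completely.

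Two questions remain. The first is the best base in terms of $n$. It is greater than $1$ by Theorem~\ref{thm-main} and at most $1.1120$ by \cite{HJS20}, but our construction comes nowhere near the upper end. The second is whether the bound survives if the frontend may divide weights, which for the maximum weight means subtracting them. Our proof does not cover this, because it uses that a letter on an edge can never be removed again.

\end{document}
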